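# A sharp precision–speed law for residual-based filtered subspace iteration with inexact matrix–vector products

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-based Chebyshev filtered subspace iteration (R-ChFSI) can converge to exact eigenvectors of a Hermitian matrix although its filter is applied with an approximate matrix. We determine what the approximation costs in speed when the filter and its degree are chosen optimally. Let the wanted eigenvalues lie in $[-\Delta,-\delta]$, the unwanted ones in $[0,W]$, and let the approximation error be at most $\varepsilon$. Put $L=\log(6\Delta/\varepsilon)$. We show that no stationary polynomial filter has a worst-case local convergence rate per product above $V_0\,\Phi(L\sqrt{\delta/\Delta})$, where $V_0$ is the exact Chebyshev rate and $\Phi$ is given by an explicit elliptic integral. The bound is attained as $\varepsilon/\Delta\to0$, uniformly in $\delta$ and $W$. For small gaps the optimal rate is asymptotic to $\frac{8}{\pi}\delta L/\sqrt{W\Delta}$, so it is proportional to the number of correct digits and linear in the gap. Retaining the square-root acceleration therefore requires an error exponentially small in $\sqrt{\Delta/\delta}$. We also show that Chebyshev filters fall short of the optimum, by a factor of up to $4/\pi$, and that cyclic relaxation of the correction restores the rate $V_0$.

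**Keywords:** Hermitian eigenproblems, Chebyshev filtered subspace iteration, inexact matrix–vector products, extremal polynomials

## 1. Introduction

Electronic structure calculations require thousands of the lowest eigenpairs of large Hermitian matrices, often with a very small gap above the wanted spectrum. Chebyshev filtered subspace iteration (ChFSI) [2, 3] suits these problems because it performs many matrix–vector products between Rayleigh–Ritz steps. With exact products its rate per product is proportional to the square root of the relative gap, and the optimality of the Chebyshev filter is classical [4].

Kodali, Ramakrishnan and Motamarri [1] rewrote the Chebyshev recurrence so that it acts on residuals. In their method, R-ChFSI, the filtering error vanishes with the residual, so an inexpensive approximate operator need not limit the final accuracy. The method has since been used in large density functional calculations [5, 6]. The analysis in [1] gives a condition under which the subspace angle decreases. It does not determine the attainable rate, or whether the Chebyshev polynomial is still the right filter.

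Several earlier results are close to this question. For the noisy power method [7], Aguié, Even and Massoulié [8] give sharp conditions under which acceleration survives. There the noise must shrink with the target accuracy, and the basis is orthogonalized after every product. Rutishauser [2] already restricted the filter degree to keep the columns numerically independent, and Di Napoli and Wu [9] estimate the condition number of the filtered block. Correcting a Ritz vector by an operator applied to its residual is also the principle of residual inverse iteration [10], preconditioned inverse iteration [11] and nonlinear FEAST [12, 13]. We know of no earlier bound on the speed of all residual-based polynomial filters at a given precision.

In this work we solve that minimax problem. The obstruction is that an error of size $\varepsilon$ mixes the wanted and unwanted eigenspaces. As a result, a convergent filter can amplify the wanted interval by at most about $(\Delta/\varepsilon)^2$. We show that this is asymptotically the only obstruction, and we solve the resulting extremal problem for polynomials. The potential theory follows the tradition of two-interval approximation problems [14], and the construction of nearly extremal polynomials uses Faber-type truncation as in [15].

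Section 2 defines the iteration and its speed. Section 3 proves the upper bound and states the matching results. Section 4 discusses their consequences and scope. The longer proofs are in the Appendix.

## 2. Mathematical Background

Let $A$ be Hermitian, with eigenvalues $\lambda_1\le\dots\le\lambda_m$. Write $A=U_1\Lambda_1U_1^\dagger+U_2\Lambda_2U_2^\dagger$, where $\Lambda_1$ contains the $n$ wanted eigenvalues. The filter uses a fixed Hermitian approximation $\tilde A$, while residuals and Rayleigh–Ritz steps use $A$. This is the error model for standard eigenproblems in [1, Section 4.1.1]. All norms are spectral norms, and $T_p$ is the Chebyshev polynomial of degree $p$.

Fix $0<\delta\le\Delta\le W$ and $0<\varepsilon\le\Delta$. A pair $(A,\tilde A)$, of any size and with any $n$, is *admissible* if
$$
\operatorname{spec}\Lambda_1\subset[-\Delta,-\delta],\qquad \operatorname{spec}\Lambda_2\subset[0,W],\qquad \|\tilde A-A\|\le\varepsilon .
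$$

### 2.1. Residual-based filtering and its local convergence

A *filter* $\mathsf q$ of degree $p$ is a family of real polynomials $q_\theta$ of degree at most $p-1$, whose coefficients are continuous in $\theta$ near $[-\Delta,-\delta]$. We write
$$f_\theta(t)=1-(t-\theta)q_\theta(t).$$

> **Algorithm 1** (one step of residual-based filtering)
>
> 1. Given Ritz pairs $(\theta_j,\mathbf x_j)$, form $\mathbf r_j=A\mathbf x_j-\theta_j\mathbf x_j$ for $j=1,\dots,n$.
> 2. Set $\mathbf y_j=\mathbf x_j-q_{\theta_j}(\tilde A)\mathbf r_j$.
> 3. Perform the Rayleigh–Ritz step for $A$ on the span of the $\mathbf y_j$.

A step costs $p$ products per column, one with $A$ and $p-1$ with $\tilde A$. The same filter is used at every step. A polynomial $F$ without zeros on $[-\Delta,-\delta]$ *generates* the filter with $f_\theta=F/F(\theta)$.

**Proposition 2.1.** *R-ChFSI is Algorithm 1 with the filter generated by the scaled Chebyshev polynomial $C_p$ of [1].*

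*Proof.* The polynomials of [1] satisfy $C_{l+1}=(a_lt+b_l)C_l+c_lC_{l-1}$. Their divided differences $D_l(t)=(C_l(t)-C_l(\theta))/(t-\theta)$ therefore satisfy
$$D_{l+1}=(a_lt+b_l)D_l+c_lD_{l-1}+a_lC_l(\theta),\qquad D_0=0,\quad D_1=C_1'.$$
This is the residual recurrence of [1, Algorithm 3]. Its output is $C_p(\theta_j)\mathbf x_j+D_p(\tilde A)\mathbf r_j$, with $\theta=\theta_j$ in $D_p$. Dividing by $C_p(\theta_j)$ gives $\mathbf y_j$. ∎

**Theorem 2.2.** *Represent subspaces near the wanted eigenspace as ranges of $U_1+U_2Z$. The map defined by Algorithm 1 fixes $Z=0$ and is differentiable there. Its derivative multiplies column $j$ of $Z$ by*
$$
G_j=I-M_jS_j,\qquad M_j=U_2^\dagger q_{\lambda_j}(\tilde A)U_2,\qquad S_j=\Lambda_2-\lambda_jI. \tag{1}
$$

*Proof.* Write $q_\theta(t)=\sum_lc_l(\theta)t^l$. For an orthonormal basis $X$, put $\Theta=X^\dagger AX$ and $R=AX-X\Theta$. The new subspace is the range of $Y=X-\sum_l\tilde A^lR\,c_l(\Theta)$, whichever orthonormal basis is used.

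Take $X=(U_1+U_2Z)(I+Z^\dagger Z)^{-1/2}$. Then $\Theta=\Lambda_1+O(\|Z\|^2)$ and $R=U_2(\Lambda_2Z-Z\Lambda_1)+O(\|Z\|^2)$. Since $U_1^\dagger Y=I+O(\|Z\|)$, the new coordinate is
$$
U_2^\dagger Y(U_1^\dagger Y)^{-1}=Z-\sum_lU_2^\dagger\tilde A^lU_2(\Lambda_2Z-Z\Lambda_1)c_l(\Lambda_1)+o(\|Z\|).
$$
Reading this column by column gives (1). ∎

The matrix $S_j^{1/2}G_jS_j^{-1/2}$ is Hermitian. Hence the largest spectral radius of the $G_j$ is the norm of the derivative with respect to $\max_j\|S_j^{1/2}\mathbf z_j\|$. We call it the *convergence factor*. When it is less than one, the iteration converges locally, with asymptotic error reduction per step at least this good.

### 2.2. The speed of a filter

**Definition 2.3.** Let $\rho(\mathsf q)$ be the supremum of the convergence factor over admissible pairs. The *speed* of a filter of degree $p$ is $V(\mathsf q)=p^{-1}\log(1/\rho(\mathsf q))$. The *optimal speed* $V_*$ is the supremum of $V(\mathsf q)$ over all filters of all degrees.

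With exact products the best factor at degree $p$ is $1/\cosh(pV_0)$, and the optimal speed is
$$V_0=2\operatorname{arsinh}\sqrt{\delta/W}.$$
For inexact products we introduce
$$
\beta=\Delta/W,\qquad L=\log(6\Delta/\varepsilon),\qquad s=L\sqrt{\delta/\Delta},\qquad \psi(x)=\frac{\log\cosh x}{x},
$$
$$
J_\beta(k)=k^2\int_0^{\pi/2}\frac{\cos^2\vartheta\,d\vartheta}{\sqrt{(1-k^2\sin^2\vartheta)(1+\beta k^2\sin^2\vartheta)}},
$$
$$
\phi_\beta(k,s)=k\,\psi\!\left(\frac{2sk}{J_\beta(k)}\right),\qquad \Phi_\beta(s)=\max_{0<k\le1}\phi_\beta(k,s). \tag{2}
$$

The function $\psi$ increases from $0$ to $1$, and $\psi(x)/x$ decreases from $1/2$. These facts follow from the convexity of $\log\cosh x$ and the concavity of $\log\cosh\sqrt y$. The ratio $J_\beta(k)/k^2$ is continuous on $[0,1]^2$ and is at least $\pi/4$, with equality at $k=0$. Also $J_\beta(1)=\beta^{-1/2}\operatorname{arsinh}\sqrt\beta\le1$. Consequently
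$$
\psi(2s)\le\phi_\beta(1,s)\le\Phi_\beta(s)\le\min\{1,4s/\pi\},\qquad \lim_{s\to0}\frac{\phi_\beta(k,s)}{s}=\frac{k^2}{J_\beta(k)}. \tag{3}
$$
Thus $\Phi_\beta(s)\sim4s/\pi$ as $s\to0$ and $\Phi_\beta(s)\to1$ as $s\to\infty$, uniformly in $\beta$.

All quantities in (2) are invariant under scaling of $A$. **In the proofs we take $\Delta=1$**, so that $W=1/\beta$.

## 3. Speed of Filtering with Inexact Products

### 3.1. An upper bound for all filters

Three small test problems restrict the shape of every convergent filter.

**Lemma 3.1.** *Let $\Delta=1$, suppose $\rho=\rho(\mathsf q)<1$, and put $f=f_{-\delta}$. Then $\rho\ge\varepsilon/3$, and*
$$
|f|\le\rho\ \text{ on }[0,W],\qquad |f|\le17\rho/\varepsilon^2\ \text{ on }[-1,-\delta]. \tag{4}
$$

*Proof.* Write $q=q_{-\delta}$. In each test, $G$ denotes the scalar (1) for the eigenvalue $-\delta$.

(i) For $A=\tilde A=\operatorname{diag}(-\delta,t)$ with $t\in[0,W]$, we have $G=f(t)$. This gives the first bound in (4).

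(ii) For $A=\operatorname{diag}(-\delta,\varepsilon)$ and $\tilde A=\operatorname{diag}(-\delta,0)$, we have $G=1-(\delta+\varepsilon)q(0)$. Hence $(\delta+\varepsilon)q(0)\le1+\rho$, whereas (i) gives $\delta q(0)\ge1-\rho$. It follows that $\rho\ge\varepsilon/(2\delta+\varepsilon)\ge\varepsilon/3$.

(iii) Let $A=\operatorname{diag}(\xi,-\delta,1)$ with $\xi\in[-1,-\delta]$. Obtain $\tilde A$ by rotating the first and third eigenvectors through an angle with sine $\varepsilon/2$. Then $\|\tilde A-A\|=(1-\xi)\varepsilon/2\le\varepsilon$, and
$$G=f(1)-\tfrac14\varepsilon^2(1+\delta)\bigl(q(\xi)-q(1)\bigr).$$
Since $|G|\le\rho$, $|f(1)|\le\rho$ and $|q(1)|\le2$, we obtain $|q(\xi)|\le2+8\rho/\varepsilon^2$. Therefore $|f(\xi)|\le3+8\rho/\varepsilon^2\le17\rho/\varepsilon^2$, by (ii). ∎

**Theorem 3.2.** *For all $0<\delta\le\Delta\le W$ and $0<\varepsilon\le\Delta$,*
$$
V_*\le V_0\,\Phi_\beta(s)\le\min\left\{V_0,\ \frac8\pi\,\frac{\delta L}{\sqrt{W\Delta}}\right\}. \tag{5}
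$$

*Proof.* Take a filter of degree $p$ with $\rho<1$, and put $F=f_{-\delta}/\rho$. Define
$$v=\log\bigl|F+\sqrt{F^2-1}\bigr|,$$
choosing the branch that makes $v\ge0$. This is the Green function of the complement of $[-1,1]$ composed with $F$, a standard device in problems of Chebyshev type. It is continuous and subharmonic in $\mathbb C$, and $v(t)\le p\log|t|+O(1)$ at infinity. By (4),
$$
v=0\ \text{ on }[0,W],\qquad v\le\log(34/\varepsilon^2)\le2L\ \text{ on }[-1,-\delta],\qquad \cosh v(-\delta)=1/\rho .
$$

We compare $v$ with the functions $u_k$ of Lemma A.1. Each vanishes on $[0,W]$ and equals $H_k=2\sqrt\beta J_\beta(k)$ on $[-1,-k^2]$.

If $pH_1\le2L$, take $k=1$. The maximum principle outside $[0,W]$ gives $v\le pu_1$.

Otherwise choose $k\in(0,1)$ with $pH_k=2L$, which is possible because $H_k$ is continuous and tends to zero with $k$. If $k^2\ge\delta$, the maximum principle outside $[-1,-k^2]\cup[0,W]$ gives $v\le pu_k$. If $k^2<\delta$, we have directly $v(-\delta)\le2L=pu_k(-\delta)$.

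In every case $pH_k\le2L$ and, by Lemma A.1(b),
$$v(-\delta)\le pu_k(-\delta)\le pkV_0 .$$
Since $V_0\le2\sqrt{\beta\delta}$, we have $pkV_0\le2sk/J_\beta(k)$. Therefore
$$
V(\mathsf q)\le\frac{\log\cosh(pkV_0)}p=kV_0\,\psi(pkV_0)\le V_0\,\phi_\beta(k,s).
$$
The second inequality in (5) follows from (3). ∎

Knowledge of the spectrum does not remove this limit.

**Corollary 3.3.** *For every $\eta>0$ there is one admissible pair on which every filter has speed at most $(1+\eta)V_0\Phi_\beta(s)$. This includes filters designed with full knowledge of both matrices.*

*Proof.* Form the direct sum of test (ii) and finitely many instances of tests (i) and (iii), sharing one eigenvalue $-\delta$. Include $t=0$ and $t=1$. The matrix (1) for the shared eigenvalue is diagonal and contains all the test values.

Let the sets of test points increase to dense subsets of their intervals, and suppose that each resulting pair admits a filter faster than the stated bound. The convergence factors are at least $\varepsilon/3$, so the degrees are bounded. The polynomials $f_{-\delta}$ are bounded by one at the test points in $[0,W]$, so their coefficients are bounded. Along a subsequence the degree is a constant $p$, and the polynomials and factors converge to limits $f$ and $\rho$.

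These limits satisfy (4), with $f(-\delta)=1$ and $p^{-1}\log(1/\rho)\ge(1+\eta)V_0\Phi_\beta(s)$. This contradicts the proof of Theorem 3.2, which uses nothing else about the filter. ∎

### 3.2. Attainable speeds

#### 3.2.1. Chebyshev filters

Let $V_{\rm Ch}$ be the supremum of the speeds of the filters generated by
$$
T_p\!\left(1-2\,\frac{t-\tau}{W-\tau}\right),\qquad p\ge1,\quad -\delta<\tau<W. \tag{6}
$$
This is R-ChFSI with the best choice of degree and threshold $\lambda_T=\tau$.

**Theorem 3.4.** *As $\varepsilon/\Delta\to0$, uniformly in $0<\delta\le\Delta\le W$,*
$$V_{\rm Ch}=(1+o(1))\,V_0\,\phi_\beta(1,s).$$

*Proof.* See Appendix C. ∎

#### 3.2.2. Filters with a plateau

A Chebyshev polynomial keeps growing across the wanted interval, so the ceiling in (4) limits its degree. The proof of Theorem 3.2 suggests a different shape. The filter should rise across $[-k^2\Delta,0]$ and then level off, on a logarithmic scale, just below the ceiling. Such filters attain the bound.

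**Theorem 3.5.** *As $\varepsilon/\Delta\to0$, uniformly in $0<\delta\le\Delta\le W$,*
$$V_*=(1+o(1))\,V_0\,\Phi_\beta(s).$$
*The same asymptotic speed is reached by filters generated by a single polynomial.*

*Proof.* See Appendix B. ∎

### 3.3. Cyclic relaxation

Theorem 3.2 concerns an iteration that repeats the same step. Suppose instead that step 2 of Algorithm 1 is replaced by
$$\mathbf y_j=\mathbf x_j-\alpha_i\,q_{\theta_j}(\tilde A)\mathbf r_j,$$
where the scalar $\alpha_i$ runs cyclically through $K$ values. We define the speed through the derivative of a whole cycle, at a cost of $Kp$ products. Young's choice of relaxation factors [16] then removes the loss.

**Theorem 3.6.** *Fix $\eta>0$ and $s_1>0$. If $\varepsilon/\Delta$ is sufficiently small and $s\le s_1$, there are a Chebyshev filter of degree $p\ge\frac12L\sqrt{W/\Delta}$ and a cycle of length $K\le C(\eta,s_1)/s$ whose speed is at least $(1-\eta)V_0$.*

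*Proof.* See Appendix D. ∎

The degree bound shows that all but a vanishing fraction of the products still use $\tilde A$.

## 4. Results and Discussion

### 4.1. The price of precision

Theorem 3.5 and (3) give absolute constants $c,c'>0$ such that, whenever $\varepsilon\le c'\Delta$,
$$
c\,\min\left\{\sqrt{\frac\delta W},\frac{\delta L}{\sqrt{W\Delta}}\right\}\le V_*\le\frac8\pi\min\left\{\sqrt{\frac\delta W},\frac{\delta L}{\sqrt{W\Delta}}\right\}.
$$
When $L\to\infty$ and $s\to0$, the constant is determined:
$$V_*\sim\frac8\pi\,\frac{\delta L}{\sqrt{W\Delta}} .$$
In this regime, halving the number of correct digits halves the best speed, which cancels a twofold gain in product throughput.

By Theorem 3.2, retaining a fraction $\vartheta$ of the exact Chebyshev speed requires
$$\varepsilon\le6\Delta\exp\!\left(-\frac{\pi\vartheta}{4}\sqrt{\Delta/\delta}\right).$$
For example, let $\delta/\Delta=10^{-4}$ and $\varepsilon/\Delta=10^{-8}$. The error is ten thousand times smaller than the gap, yet $s<0.203$ and no filter reaches 26% of $V_0$.

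### 4.2. Comparison of the two filters

**Proposition 4.1.** *For all $0\le\beta\le1$ and $s>0$,*
$$
1<\frac{\Phi_\beta(s)}{\phi_\beta(1,s)}\le\frac4\pi J_\beta(1)\le\frac4\pi ,
$$
*and the ratio tends to $4J_\beta(1)/\pi$ as $s\to0$.*

*Proof.* Differentiation under the integral shows that $J_\beta'(k)\to+\infty$ as $k\uparrow1$. Indeed, one term diverges because $\int_0^{\pi/2}\sin^2\vartheta/\cos\vartheta\,d\vartheta=\infty$, and the others stay bounded. Since $\psi'>0$, it follows that $\partial_k\phi_\beta(k,s)\to-\infty$. Thus $k=1$ is not a maximizer.

For the upper bound, $\psi(cx)\le\max\{1,c\}\psi(x)$ gives
$$\frac{\phi_\beta(k,s)}{\phi_\beta(1,s)}\le\max\left\{k,\frac{k^2J_\beta(1)}{J_\beta(k)}\right\}\le\frac4\pi J_\beta(1).$$
The limit follows from (3). ∎

Chebyshev filters are therefore asymptotically suboptimal at every finite $s$. Replacing them gains at most a factor $4/\pi$, whereas cyclic relaxation gains a factor of order $1/s$.

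### 4.3. Scope

The results concern local rates in the worst case. We do not estimate basins of attraction, and individual steps of a relaxed cycle may increase the error. The upper bound is explicit, but the terms $o(1)$ in Theorems 3.4 and 3.5 are not quantified, and we report no numerical experiments.

Theorem 3.2 applies to every error model that includes fixed Hermitian perturbations. The attainability results do not cover approximate inverses of a mass matrix, or rounding errors that change from one product to the next.

If buffer vectors are carried, as in [1], the upper bound still holds for the last required eigenvector, with $\delta$ its distance from the spectrum outside the block. A buffer therefore increases $s$, and a large enough one makes the loss in (5) negligible.

## 5. Conclusion

The residual formulation removes the accuracy floor caused by an inexact filter matrix, but a limit on speed remains. For stationary polynomial filters that limit is $V_0\Phi_\beta(s)$, and it is asymptotically attained. The parameter $s=\sqrt{\delta/\Delta}\,\log(6\Delta/\varepsilon)$ decides whether the square-root acceleration survives. When $s$ is small, no choice of filter recovers it, but a cycle of scalar relaxation factors does.

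## Appendix A. Useful Lemmas

Throughout, $\Delta=1$. Let $g$ be the Green function of the complement of $[0,W]$ with pole at infinity, so that $g(-\xi)=2\operatorname{arsinh}\sqrt{\xi/W}$ for $\xi \geq 0$. Let $g(\cdot,\zeta)$ be the Green function with pole at $\zeta$.

**Lemma A.1.** *Put $u_1=g$. For $0<k<1$ put*
$$
u_k(t)=\operatorname{Re}\int_0^t\Omega(\zeta)\,d\zeta,\qquad \Omega(t)=\sqrt{\frac{t+k^2}{t+1}}\;\frac1{\sqrt{t(t-W)}},
$$
*where $\Omega$ is holomorphic off $[-1,-k^2]\cup[0,W]$ and $\Omega\sim1/t$ at infinity.*

*(a) The function $u_k$ is nonnegative, continuous in $\mathbb C$ and harmonic off the two intervals, and $u_k-\log|t|$ is bounded at infinity. It vanishes on $[0,W]$ and equals $H_k=2\sqrt\beta J_\beta(k)$ on $[-1,-k^2]$.*

*(b) For $0<\xi\le1$, we have $0<u_k(-\xi)\le\min\{H_k,\,k\,g(-\xi)\}$.*

*(c) For $k<1$, we have $u_k=g-\int g(\cdot,\zeta)\,d\nu(\zeta)$, where $\nu$ has density $|\Omega|/\pi$ on $[-1,-k^2]$.*

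*Proof.* On both intervals the boundary value of $\Omega$ from above is $-i|\Omega|$. Hence $u_k$ is single-valued and constant on each interval. By Cauchy's formula, it equals $\int\log|t-\zeta|\,d\mu(\zeta)$ plus a constant, where $\mu$ is the probability measure with density $|\Omega|/\pi$ on the two intervals. For $0\le\xi\le k^2$,
$$u_k(-\xi)=\int_0^\xi\sqrt{\frac{k^2-y}{1-y}}\;\frac{dy}{\sqrt{y(y+W)}} .$$
The substitution $y=k^2\sin^2\vartheta$ gives $u_k(-k^2)=H_k$. Nonnegativity follows from the minimum principle, which completes (a). The inequality $(k^2-y)/(1-y)\le k^2$ gives (b). The difference of the two sides of (c) is bounded and harmonic off $[0,W]$ and vanishes on $[0,W]$, so it is zero. ∎

**Lemma A.2.** *Let $W\ge1$, $0<k\le1$ and $0<\eta<1$. There is a real polynomial $P$ of some degree $N$ such that*
$$P(1)=1,\qquad |P|\le1\ \text{ on }[-1,1],\qquad P'(1)\ge(1-\eta)k^2N^2,$$
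$$1<P(x)\le\cosh\bigl((1+\eta)NH_k\bigr)\qquad\text{for }1<x\le1+2/W .$$
*For $k=1$ one can take $P(x)=x$.*

*Proof.* The case $k=1$ is immediate, so let $k<1$. Substitute $x=1-2t/W=(z+1/z)/2$ with $|z|\ge1$. The interval $[-1,0]$ in $t$ becomes an interval $[1,z_*]$ in $z$. Transporting $\nu$ to the $z$-plane, Lemma A.1(c) reads
$$
u_k=\log|z|+\int\log|b_\zeta(z)|\,d\nu(\zeta),\qquad b_\zeta(z)=\frac{z-\zeta}{\bar\zeta z-1}. \tag{7}
$$
The right side is harmonic near the unit circle. Its radial derivative on the circle is $|\Omega|\,|dt/dz|=\sqrt{(t+k^2)/(t+1)}\ge k$.

*Discretization.* Replace $\nu$ by the average of its translates by $\pm iy$, with $y>0$ small. Then approximate this measure weakly by $N_0^{-1}\sum_l\delta_{\zeta_l}$, with the $\zeta_l$ in conjugate pairs on its support. Each replacement changes (7) arbitrarily little, uniformly on $[1,z_*]$ and with derivatives near the unit circle. For the first, this follows from continuity of the logarithmic potential of $\nu$. For the second, it holds because the support avoids both sets.

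We obtain a real rational function $\Psi(z)=z^{N_0}\prod_lb_{\zeta_l}(z)$. It satisfies $\Psi(1/z)=1/\Psi(z)$, $\Psi(1)=1$, $|\Psi|=1$ on the circle, and $\Psi>0$ on $[1,\infty)$. Moreover, $w=N_0^{-1}\log|\Psi|$ can be made to satisfy
$$
\partial_{|z|}w\ge(1-\eta/4)k\ \text{ on }|z|=1,\qquad 0<w\le(1+\eta/2)H_k\ \text{ on }(1,z_*]. \tag{8}
$$
Positivity of $w$ follows from the derivative bound near $1$, and from Lemma A.1(b) elsewhere.

*Truncation.* By (8), there is $\varrho<1$ such that $\Psi$ has no zeros or poles in $\varrho\le|z|\le1/\varrho$ and $m_0=\max_{|z|=\varrho}|\Psi|<1$. Put $N=jN_0$ and expand $\Psi^j=\sum_{l\le N}c_lz^l$ on $|z|\ge\varrho$. Cauchy's estimate gives $|c_l|\le m_0^j\varrho^{-l}$. Therefore
$$\Pi(z):=\sum_{l=1}^Nc_lz^l=\Psi(z)^j+O(m_0^j)\qquad\text{uniformly on }|z|\ge\sqrt\varrho .$$
Let $P_0=\sum_{l=1}^Nc_lT_l$, so that $P_0(x)=\frac12(\Pi(z)+\Pi(1/z))$. In a fixed ellipse around $[-1,1]$,
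$$P_0=C+h,\qquad C=\tfrac12(\Psi^j+\Psi^{-j}),$$
where $h$ is holomorphic in $x$ and $O(m_0^j)$. Choose $x_1\in(1,1+2/W)$ inside the ellipse, and $a_j\to0$ with $|h|,|h'|\le a_j$ on $[-1,x_1]$. Define
$$P(x)=\frac{P_0(x)+a_j(x+2)}{P_0(1)+3a_j}.$$

The function $h+a_j(x+2)$ is nonnegative and nondecreasing on $[-1,x_1]$. Also $|C|\le1=C(1)$ on $[-1,1]$ and $C>1$ on $(1,x_1]$. Hence $P(1)=1$, $|P|\le1$ on $[-1,1]$, and $P>1$ on $(1,x_1]$. Furthermore,
$$P'(1)\ge\frac{C'(1)}{1+4a_j}=\frac{N^2\,(\partial_{|z|}w(1))^2}{1+4a_j}.$$
On $[1,z_*]$, the maximum principle in the disc gives $\Pi(1/z)=O(1)$, so $P_0=\frac12\Psi^j+O(1)$. By (8), all the remaining assertions hold for large $j$. ∎

The next lemma shows that amplification on the wanted interval enters (1) only at second order in $\varepsilon$. We use the Crouzeix–Palencia theorem [17]: for every square matrix $M$ and polynomial $h$, the norm $\|h(M)\|$ is at most $1+\sqrt2$ times the maximum of $|h|$ on the numerical range of $M$.

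**Lemma A.3.** *Let $f=1-(t-\theta)q$ be a real polynomial of degree at most $p$, with $\theta\in[-1,-\delta]$. Suppose that $|f|\le1$ on $[0,W]$, that $|f|\le\kappa$ on $[-1,W]$, and that $(t+3)q(t)\ge b>0$ on $[0,W]$. Put*
$$\sigma=\min\{1,W/p^2\},\qquad \chi=\frac{C_0}{b}\left(\frac{\varepsilon}{\sigma^2}+\frac{\kappa\varepsilon^2}{\sigma^3}\right),$$
*where $C_0$ is a suitable absolute constant. If $\varepsilon\le\sigma/2$ and $\chi<1$, then for every admissible pair the eigenvalues of $U_2^\dagger q(\tilde A)U_2(\Lambda_2-\theta I)$ lie in*
$$\Bigl[(1-\chi)\min_{[0,W]}(1-f),\ (1+\chi)\max_{[0,W]}(1-f)\Bigr].$$

*Proof.* Let $(\mathcal I,\kappa')$ be either $([0,W],1)$ or $([-1,W],\kappa)$. Below, $C$ denotes absolute constants.

At distance at most $\sigma$ from $\mathcal I$, the Green function of its complement is at most $2\operatorname{arsinh}\sqrt{\sigma/W}\le2/p$. By the Bernstein–Walsh inequality, a polynomial of degree at most $p$ is bounded there by $e^2$ times its maximum on $\mathcal I$.

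Put $h=(t+3)q$. We claim that $|h|\le C\kappa'/\sigma$ on $\mathcal I$. Where $|t-\theta|\ge\sigma/2$, this follows from $q=(1-f)/(t-\theta)$. At the remaining points of $\mathcal I$, apply the maximum principle to $q$ on the disc $|t-\theta|\le\sigma/2$, which then lies within $\sigma$ of $\mathcal I$.

Now let $M_0$ be Hermitian with spectrum in $\mathcal I$, and let $\|M-M_0\|\le\sigma$. The numerical range of $M$ lies within $\sigma$ of $\mathcal I$, and a Neumann series gives $\|(M_0+3I)(M+3I)^{-1}\|\le2$. The Crouzeix–Palencia theorem yields
$$
\|(M_0+3I)\,q(M)\|\le2\|h(M)\|\le C\kappa'/\sigma. \tag{9}
$$

Split $\tilde A-A=E_d+E_o$ into its block diagonal and off-diagonal parts relative to $(U_1,U_2)$. Each part has norm at most $\varepsilon$. For complex $y,z$ define
$$\mathcal N(y,z)=U_2^\dagger(A+3I)\,q(A+yE_d+zE_o)\,U_2 .$$
The function $\mathcal N(y,0)$ involves only the unwanted block. By (9) it is bounded by $C/\sigma$ for $|y|\le\sigma/\varepsilon$. The Schwarz lemma gives
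$$\|\mathcal N(1,0)-\mathcal N(0,0)\|\le C\varepsilon/\sigma^2 .$$
Conjugation by $U_1U_1^\dagger-U_2U_2^\dagger$ shows that $\mathcal N(1,z)$ is even in $z$. By (9) it is bounded by $C\kappa/\sigma$ for $|z|\le\sigma/(2\varepsilon)$. The Schwarz lemma, now with a double zero, gives
$$\|\mathcal N(1,1)-\mathcal N(1,0)\|\le C\kappa\varepsilon^2/\sigma^3 .$$

Thus the Hermitian matrix $D=U_2^\dagger q(\tilde A)U_2-q(\Lambda_2)$ satisfies $\|(\Lambda_2+3I)D\|\le b\chi$. The matrix $(\Lambda_2+3I)^{1/2}D(\Lambda_2+3I)^{1/2}$ is Hermitian and similar to this product, so it obeys the same bound. Hence
$$\pm D\preceq b\chi(\Lambda_2+3I)^{-1}\preceq\chi\,q(\Lambda_2).$$
Multiplying on both sides by $(\Lambda_2-\theta I)^{1/2}$ proves the lemma. ∎

## Appendix B. Proof of Theorem 3.5

If any of Theorems 3.4–3.6 failed, it would fail along a sequence of parameters with $L\to\infty$. Passing to a subsequence, we may assume $\beta\to\beta_\infty\in[0,1]$ and $s\to s_\infty\in[0,\infty]$. All limits below refer to this sequence. For Theorem 3.5, only the lower bound remains to be proved.

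### B.1. The case $s_\infty=\infty$

Take $F=T_p(1-2t/W)$ with $p=\lceil\sqrt s/V_0\rceil$. Since $V_0\ge\sqrt{\delta/W}$, we have $p/\sqrt W\le L/\sqrt s+1=o(L)$.

On $[0,W]$, we have $|f_\theta|\le1/\cosh(pV_0)\le1/2$ for every $\theta\in[-1,-\delta]$. Lemma A.3 therefore applies with $b=1/2$, $\sigma\ge L^{-2}$ and $\kappa=e^{2p/\sqrt W}=e^{o(L)}$. It gives
$$\rho\le1/\cosh(pV_0)+O(e^{-L/2}).$$
Because $\sqrt s\le pV_0\le\sqrt L+2$, the speed is $(1-o(1))V_0$, as required.

### B.2. The case $s_\infty<\infty$

Now $\delta\to0$ and $V_0\sim2\sqrt{\delta/W}$. Fix $k\in(0,1]$ and a small $\eta>0$. Constants in $O(\eta)$ depend only on $k$ and an upper bound for $s$.

*Step 1: the inner polynomial.* We construct real polynomials $Q$ of degree $d$, with $Q(0)=1$ and $|Q|\le1$ on $[0,W]$. They will converge locally uniformly in $\mathbb C$ to a function $Q_\infty$, with $d/\sqrt W\to d_\infty>0$ and
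$$
-Q_\infty'(0)\ge2(1-\eta)k^2d_\infty^2,\qquad 1<Q_\infty\le\cosh\gamma\ \text{ on }[-1,0), \tag{10}
$$
where $\gamma=2(1+\eta)d_\infty J_{\beta_\infty}(k)$.

If $\beta_\infty>0$, take $P$ from Lemma A.2 for the width $1/\beta_\infty$, and set $Q(t)=P(1-2t/W)$. Then $d_\infty=N\sqrt{\beta_\infty}$, and (10) follows.

If $\beta_\infty=0$, take $P$ from Lemma A.2 with tolerance $\eta/2$ and width $1/\beta_0$, where $\beta_0>0$ is small. Put
$$y_0=2\operatorname{arsinh}\sqrt{\beta_0},\qquad l=\lfloor y_0\sqrt W/2\rfloor,\qquad Q(t)=P\bigl(T_l(1-2t/W)\bigr).$$
Then $Q_\infty(t)=P(\cos(y_0\sqrt t))$ and $d_\infty=Ny_0/2$. The inner function maps $[-1,0]$ onto $[1,1+2\beta_0]$. Since $J_{\beta_0}\le J_0$ and $2\sqrt{\beta_0}/y_0\to1$ as $\beta_0\to0$, (10) holds for small $\beta_0$.

*Step 2: the filter.* Set
$$\ell=\lfloor(2-\eta)L/\gamma\rfloor,\qquad \omega^2=-2\ell^2Q_\infty'(0),\qquad \tau=\eta/\omega^2,$$
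$$F(t)=T_\ell\!\left(Q\!\left(W\frac{t-\tau}{W-\tau}\right)\right),\qquad p=\ell d .$$
For $k=1$, this polynomial has the form (6). Put $x_\delta=\omega\sqrt\delta$. Markov's inequality $|Q'(0)|\le2d^2/W$ gives $x_\delta\le2s/J_{\beta_\infty}(k)$, so $x_\delta$ is bounded. From (10),
$$
x_\delta/p\ge(1-O(\eta))\,kV_0,\qquad x_\delta\ge(1-O(\eta))\,2sk/J_\beta(k). \tag{11}
$$
Since $T_\ell(1-y/(2\ell^2))\to\cos\sqrt y$, we have
$$
F(y/\omega^2)\to\cosh\sqrt{\eta-y} \tag{12}
$$
locally uniformly in $y\in\mathbb C$, and hence with derivatives.

By (10), the polynomials $Q$ are eventually decreasing on a fixed neighbourhood of $0$. To the left of that neighbourhood, down to a fixed point below $-1$, they exceed a fixed number greater than one. Consequently, whenever $\theta_0\le\tau$ and $\theta_0=O(\omega^{-2})$,
$$F(\theta)\ge F(\theta_0)\qquad\text{for }-1\le\theta\le\theta_0 .$$
Also $|F|\le1$ on $[\tau,W]$. It follows that $-1\le F\le F(0)$ on $[0,W]$, that $F(0)\to\cosh\sqrt\eta>1$, and that $F\ge F(-\delta)>F(0)$ on $[-1,-\delta]$.

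*Step 3: the hypotheses of Lemma A.3.* Let $\theta\in[-1,-\delta]$. Then $|f_\theta|\le1$ on $[0,W]$. By (10), we may take $\kappa=e^{(2-\eta/2)L}$. Since $p=O(L\sqrt W)$, we have $1/\sigma=O(L^2)$.

It remains to bound $(t+3)q_\theta(t)$ from below for $t\in[0,W]$. This quantity is at least $1-f_\theta(t)$, and there are three cases.

- If $t\ge\tau$, then $f_\theta(t)\le1/F(0)$, which stays below a constant less than one.
- If $\theta\le-\tau$, then $f_\theta(t)\le F(0)/F(-\tau)\to\cosh\sqrt\eta/\cosh\sqrt{2\eta}<1$.
- Otherwise $-\tau<\theta<t<\tau$. The mean value theorem and (12) show that $q_\theta(t)$ is at least a positive constant times $\omega^2$.

Thus $b>0$ can be chosen independently of $\theta$ and of the position in the sequence. As $\varepsilon=6e^{-L}$, we obtain $\chi=O(L^6e^{-\eta L/2})\to0$. For all admissible pairs and all $j$, the eigenvalues of $M_jS_j$ therefore lie in $[\mu_-,\mu_+]$, where
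$$
\mu_-=(1-\chi)\left(1-\frac{F(0)}{F(-\delta)}\right),\qquad \mu_+=(1+\chi)\left(1+\frac1{F(-\delta)}\right). \tag{13}
$$

*Step 4: the speed.* Put $\rho_0=F(0)/F(-\delta)$, which is bounded away from zero. Eventually $\mu_+-1\le\rho_0$, while $1-\mu_-=\rho_0+\chi(1-\rho_0)$. Hence $\log(1/\rho)\ge(1-o(1))\log(1/\rho_0)$.

Let $\mathcal L(y)=\log\cosh\sqrt y$, which is smooth with positive derivative on $[0,\infty)$. Convergence of the derivatives in (12) gives, even when $x_\delta\to0$,
$$
\log(1/\rho_0)=(1+o(1))\bigl(\mathcal L(\eta+x_\delta^2)-\mathcal L(\eta)\bigr)\ge(1-O(\eta))\,x_\delta\psi(x_\delta).
$$
Using (11) and $\psi(cx)\ge c\psi(x)$ for $c\le1$, we conclude that
$$
V(\mathsf q)\ge(1-O(\eta))\,V_0\,\phi_\beta(k,s). \tag{14}
$$

*Step 5: the choice of $k$.* If $s_\infty>0$, choose $k$ to maximize $\phi_{\beta_\infty}(\cdot,s_\infty)$. The function $\phi$, extended by zero at $k=0$, is jointly continuous for $s>0$. Hence $\phi_\beta(k,s)/\Phi_\beta(s)\to1$.

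If $s_\infty=0$, then (3) shows that the lower limit of this ratio is at least $\pi k^2/(4J_{\beta_\infty}(k))$. This is arbitrarily close to one for small $k$.

In both cases, letting $\eta\to0$ in (14) completes the proof. ∎

## Appendix C. Proof of Theorem 3.4

The lower bound follows from Appendix B.1 and from (14) with $k=1$. If $s_\infty=\infty$, the upper bound follows from $V_{\rm Ch}\le V_0$ and (3).

Let $s_\infty<\infty$. Then $V_0\phi_\beta(1,s)$ is at least a positive constant times $\delta L/\sqrt W$. Consider a polynomial $F$ of the form (6) whose filter has $\rho<1$. For $t\le\tau$,
$$
F=\cosh\Xi,\qquad \Xi(t)=2p\operatorname{arsinh}\sqrt{\frac{\tau-t}{W-\tau}},\qquad |\Xi'(t)|=\frac{p}{\sqrt{(\tau-t)(W-t)}} .
$$
By (4), $\rho\ge1/F(-\delta)$, and also $\rho\ge F(0)/F(-\delta)$ when $\tau>0$.

If $\tau\ge1/L$, integrating $|\Xi'|$ over $[-\delta,0]$ bounds the speed by $\delta\sqrt{L/W}$. This is negligible compared with $V_0\phi_\beta(1,s)$.

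Suppose $\tau<1/L$. All zeros of $F$ lie to the right of $\tau$, so $\log F$ is decreasing and concave on $(-\infty,\tau]$. For either sign of $\tau$, it follows that
$$\log(1/\rho)\le\log F(\tau-\delta)=\log\cosh\bigl((1+o(1))pV_0\bigr).$$
The second bound in (4) gives $\Xi(-1)-\Xi(-\delta)\le\log(34/\varepsilon^2)\le2L$. Since $\tau,\delta\to0$, the left side equals $(1+o(1))pH_1$. Hence $pV_0\le(1+o(1))\,2s/J_\beta(1)$, and the speed is at most $(1+o(1))V_0\phi_\beta(1,s)$. ∎

## Appendix D. Proof of Theorem 3.6

Use the filter of Appendix B.2 with $k=1$, now with $\eta$ as an auxiliary parameter. Its degree satisfies $p\ge(1-O(\eta))L\sqrt W$.

Let the numbers $1/\alpha_i$ be the zeros of the degree-$K$ Chebyshev polynomial of the interval $[\mu_-,\mu_+]$ in (13). Every relaxed step fixes the wanted eigenspace. By Theorem 2.2 and the chain rule, the derivative of a cycle acts on column $j$ by $\prod_i(I-\alpha_iM_jS_j)$. Its spectral radius is at most
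$$1/\cosh(Kx'),\qquad\text{where }\tanh^2(x'/2)=\mu_-/\mu_+ .$$
By (12) and (13),
$$
\frac{\mu_-}{\mu_+}=(1+o(1))\,\frac{\cosh\sqrt{\eta+x_\delta^2}-\cosh\sqrt\eta}{\cosh\sqrt{\eta+x_\delta^2}+1}\ge(1-O(\eta))\tanh^2(x_\delta/2).
$$
Since $x_\delta$ is bounded, $x'\ge(1-O(\eta))x_\delta$.

Take $K=\lceil1/(\eta x_\delta)\rceil$. By (11), $K\le1+1/(\eta s)$ for small $\eta$. Using $\psi(x)\ge1-(\log2)/x$ and (11), the speed is at least
$$\frac{x'}{p}\,\psi(Kx')\ge(1-O(\eta))V_0 .$$
The implied constant depends only on $s_1$, so rescaling $\eta$ proves the theorem. ∎
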